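# Operation Stopping in Distributed Optimization: A Sharp Communication Threshold at the Condition Number

Claude

*Autonomous unpublished manuscript*

**Abstract**—Before a distributed optimization algorithm terminates, its nodes must establish that their estimate is accurate. We determine how many bits this takes. Each of $n$ nodes in a known strongly connected digraph holds a $\mu$-strongly convex, $L$-smooth cost on $\mathbb R^p$. The nodes share $\mu$, $L$, an initial estimate and random bits. Up to a constant error probability, they must not stop at a point that is more than $\varepsilon$ suboptimal, and they must stop if the initial estimate is $\varepsilon/\rho$-optimal. For fixed slack $\rho>1$ and condition number $\kappa=L/\mu>1$, we prove that the optimal number of bits is $\Theta(n\log n)$ if $\rho>\kappa$ and $\Theta(np\log n)$ if $\rho<\kappa$. Thus any fixed improvement on the guarantee of the gradient-norm test multiplies the communication by a factor of order $p$. The lower bounds allow arbitrary interaction and any output point. The threshold is a third regime: for $\rho=\kappa$ and fixed $n$, the cost lies between $\Omega(p^{1/2})$ and $O(p^{2/3}\log p)$.

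**Index Terms**—Distributed optimization, stopping rules, quantization, communication complexity, lower bounds.

## I. Introduction

**Motivation.** Rikos, Jiang, Charalambous and Johansson [1] propose quantized gradient methods whose nodes decide jointly when to terminate. Each node inspects its own cost and casts a one-bit vote, so the price of the decision depends on neither the dimension nor the accuracy. We ask how good a decision of such a low price can be.

A stopping rule should never accept an inaccurate point, and it should accept a sufficiently accurate one. We call the ratio between these two accuracies the *slack*. A threshold on the norm of the global gradient has slack $\kappa$, because the norm does not reveal whether the gradient points in a steep or a flat direction. Each node knows its whole cost function, so one might expect a few bits about curvature to reduce the slack somewhat. We show that they cannot.

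**Main Contributions.** The following results hold under Assumptions 1–3, with constants that depend only on $\kappa$ and $\rho$.

- Every slack $\rho>\kappa$ costs $\Theta(n\log n)$ bits, and every slack $1<\rho<\kappa$ costs $\Theta(np\log n)$ bits (Theorems 1 and 2). This holds for all $n\ge2$, all $p\ge1$ and every strongly connected digraph. The main part is the lower bound for $\rho<\kappa$. It holds even when the local costs are one publicly known function plus private linear terms.
- Slack exactly $\kappa$ needs $\Omega(\sqrt p+n\log n)$ bits, and a curvature probe attains it with $O(np^{2/3}\log(np))$ bits (Theorem 3). These two bounds do not match.
- Every algorithm with a termination guarantee needs $\Omega(np\log n)$ bits on some instance whose starting point is already $\rho$ times more accurate than required, for any fixed $1<\rho<\kappa$ (Corollary 1).

**Paper Organization.** Section II reviews earlier work. Sections III and IV give the background and the problem. Section V contains the upper bounds, Section VI the lower bounds, and Section VII the case $\rho=\kappa$. Section VIII returns to the algorithms of [1], and Section IX concludes.

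## II. Related Works

Termination mechanisms for distributed optimization are designed in [1]–[3]. Bit lower bounds for *finding* a minimizer begin with Tsitsiklis and Luo [4] and continue in [5], [6]. The bounds of [4], [5] come from the many possible locations of the minimizer, and the $n$-node bound of [5] needs an initial uncertainty about $n$ times the target distance. In our problem, the nodes need to stop only when their initial point is already a solution.

Stopping is closer to norm estimation. Euclidean norms have dimension-free sketches [7], and near-tight bounds are known for $\ell_p$ norms of sums of nonnegative vectors [8]. Local gradients, however, cancel. Viola [9] tests whether $n$ integers sum to zero with $O(n\log n)$ bits and proves a matching lower bound modulo suitable primes. The general sketching lower bound of [10] is governed by embedding distortion, so it gives only a constant for norms within a constant factor of the Euclidean norm.

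The closest lower bounds give one party a private convex object, such as a subspace [11], [12] or a norm built from a spherical code [13]. For example, give one of two nodes a Hessian equal to $\mu$ on a subspace and $L$ on its complement. Give the other node the Hessian $\mu I$ and the linear term. The theorem of Klartag and Regev [12] then shows that certifying the initial point takes $\Omega(p^{1/3})$ bits when $\rho<(\kappa+1)/2$. To reach $\kappa$, *all* local costs must be flat, or all steep, in the direction of the gradient. We therefore make the convex object public and hide the gradient. Table I compares the results.

**TABLE I.** Bit bounds related to stopping.

| Source | Task | Slack | Bits |
|---|---|---|---|
| [1] | vote on local gradients | not finite (Section VIII) | one vote per node |
| from [12], $n=2$ | certify the initial point | $\rho<(\kappa+1)/2$ | $\Omega(p^{1/3})$ |
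| Theorem 2 | stop at any point | $\rho>\kappa$ | $\Theta(n\log n)$ |
| Theorem 3 | stop at any point | $\rho=\kappa$ | $\Omega(\sqrt p)$, $O(np^{2/3}\log(np))$ |
| Theorem 2 | stop at any point | $1<\rho<\kappa$ | $\Theta(np\log n)$ |

Several ingredients are borrowed. Computing a small sum by modular arithmetic follows [14], our overflow check is a sum-equality test as in [9], and our probe resembles Raz's protocol [11]. Lemma 3 builds on the Fisher-information analysis of transcripts in [15] and on de Bruijn's identity. We pass to mutual information through a log-Sobolev inequality, as in [16]. Lemma 6 is a one-sided form of the principle that discrepancy bounds information [17].

## III. Notation and Background

**Notation.** The Euclidean norm is $|\cdot|$, and $\log$ has base two. Entropy and mutual information are in nats. The sphere of radius $\sqrt q$ in $\mathbb R^q$ is $\mathbb S_q$.

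**Convexity.** For a $\mu$-strongly convex, $L$-smooth function $F$, let $\operatorname{gap}(x)=F(x)-\min F$. The map $x\mapsto x-\nabla F(x)/L$ is a $(1-1/\kappa)$-contraction, and
$$\frac{|\nabla F(x)|^2}{2L}\le \operatorname{gap}(x)\le\frac{|\nabla F(x)|^2}{2\mu}.\tag{1}$$
Let $\mathcal K$ be a closed convex cone with polar $\mathcal K^\circ$. Moreau's decomposition $x=P_{\mathcal K}x+P_{\mathcal K^\circ}x$ is orthogonal, and $\frac12\operatorname{dist}(x,\mathcal K)^2=\frac12|P_{\mathcal K^\circ}x|^2$ is convex and $1$-smooth [18].

**Concentration.** If $T$ is uniform on $\mathbb S_q$, then $\Pr(\langle T,v\rangle>t|v|)\le e^{-t^2/2}$ for $t\ge0$. For $q\ge4$, this law, standard Gaussian laws, and their products satisfy [19]
$$\operatorname{Ent}(f)\le \mathbb E\frac{|\nabla f|^2}{f}\quad(f>0),\qquad \operatorname{Var}(f)\le2\,\mathbb E|\nabla f|^2,\tag{2}$$
where $\operatorname{Ent}(f)=\mathbb Ef\ln f-\mathbb Ef\ln\mathbb Ef$.

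**Protocols.** Nodes send bits one at a time, and the bits sent form the transcript $\Pi$. The transcript and a shared random string determine the next sender, the end of the protocol, and the output. The value of a bit may also depend, measurably, on the sender's cost. A private choice between sending and staying silent counts as a bit.

In the lower bounds, every node sees the whole transcript. For a fixed random string, the inputs that produce a transcript $\pi$ then form a product set $A_1(\pi)\times\dots\times A_n(\pi)$. In our algorithms, nodes use only bits received along edges.

We also use the Gap-Hamming theorem [20]. Suppose two parties with shared randomness hold $x,y\in\{\pm1\}^k$ with $|\langle x,y\rangle|\ge2\sqrt k$. Finding the sign of $\langle x,y\rangle$ with probability $2/3$ takes $\Omega(k)$ bits.

## IV. Problem Formulation

### A. Stopping Problem

Node $v_i$ holds $f_i:\mathbb R^p\to\mathbb R$, and $F=\frac1n\sum_if_i$. The nodes have a common initial estimate, which we translate to $x^{[0]}=0$. Throughout,
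$$s=-\nabla F(0),\qquad r=\sqrt{2\mu\varepsilon}.$$

**Problem P1.** Given $\varepsilon>0$ and $\rho>1$, design a protocol that outputs either "continue" or "stop at $\hat x$". On every instance it must satisfy:

- *Soundness:* the probability of stopping at a point with $\operatorname{gap}(\hat x)>\varepsilon$ is at most $0.1$.
- *Completeness:* if $\operatorname{gap}(0)\le\varepsilon/\rho$, the probability of stopping is at least $0.9$.

Let $\mathsf C(\rho)$ be the least worst-case total number of bits of such a protocol. Our algorithms always use $\hat x=0$. Our lower bounds also cover protocols that improve the estimate before stopping.

### B. Assumptions

**Assumption 1.** The network is a strongly connected digraph with $n\ge2$ nodes.

**Assumption 2.** Every $f_i$ is $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu>1$.

**Assumption 3.** The nodes know the digraph and $p,\mu,L,\varepsilon,\rho$, and they share a random string.

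Assumption 3 gives the nodes more knowledge than [1] does. Our algorithms use it, and it only strengthens the lower bounds. We assume no bound on the local gradients.

## V. Stopping Rules with Quantized Communication

### A. Algorithms

The nodes can add residues modulo $Q$ along a spanning in-tree and distribute the result along a spanning out-tree. This costs $2(n-1)\lceil\log Q\rceil$ bits. Algorithm 1 uses two such sums to recover a small average of arbitrarily large vectors.

> **Algorithm 1: Guarded Averaging,** $\mathrm{Avg}(y_i;W,\Delta,\nu)$
>
> **Input:** $y_i\in\mathbb R^d$ at node $v_i$, parameters $0<\Delta\le W$ and $\nu\in(0,1)$.
>
> **Initialization:** Let $\mathcal Z$ be the set of integer vectors of norm at most $2n\sqrt d\,W/\Delta$. Fix a prime $Q_1$ and a vector $w$ such that $z\mapsto\langle w,z\rangle\bmod Q_1$ is injective on $\mathcal Z$. Let $Q_2=\lceil2n/\nu\rceil$, and draw a shared uniform $\omega\in[0,1)^d$.
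>
> 1. Set $z_i=\lfloor\sqrt d\,y_i/\Delta\rfloor$ coordinatewise, and add the numbers $\langle w,z_i\rangle$ modulo $Q_1$.
> 2. Find $\hat z\in\mathcal Z$ with this residue, or report overflow if there is none. Node $v_1$ subtracts $\hat z$ from $z_1$.
> 3. Add the numbers $\lfloor Q_2\langle\omega,z_i\rangle\rfloor$ modulo $Q_2$.
>
> **Output:** $\Delta\hat z/(n\sqrt d)$ if the result is congruent to one of $0,-1,\dots,1-n$, and overflow otherwise.

> **Algorithm 2: Norm Test**
>
> **Input:** a threshold $r'>0$ and $\eta\in(0,1)$.
>
> 1. Let $d=\lceil3200/\eta^2\rceil$. Draw a shared $d\times p$ matrix $\Gamma$ with independent $N(0,1/d)$ entries.
> 2. Call $\mathrm{Avg}(\Gamma\nabla f_i(0);r',\eta r'/4,0.01)$.
>
> **Output:** accept if a vector of norm at most $(1-\eta/2)r'$ is returned, and reject otherwise.

> **Algorithm 3: Descent Test**
>
> **Initialization:** Let $\eta=(1-1/\rho)/3$ and $\Delta=\eta r/(4\kappa)$. Let $K$ be the least integer with $\kappa(1-1/\kappa)^K\le\eta/4$, and let $\nu=0.1/(K+2)$.
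>
> 1. For $k=0,\dots,K$, set $g^{[k]}=\mathrm{Avg}(\nabla f_i(x^{[k]});2\kappa r,\Delta,\nu)$ and $x^{[k+1]}=x^{[k]}-g^{[k]}/L$.
> 2. Set $v=\mathrm{Avg}(f_i(0)-f_i(x^{[K]});\varepsilon,\eta\varepsilon,\nu)$.
>
> **Output:** "stop at $0$" if no call overflows, $|g^{[K]}|\le3\eta r/4$ and $v\le\varepsilon/\rho+\eta\varepsilon$. Otherwise, "continue".

### B. Analysis of Algorithms 1–3

**Lemma 1.** *Algorithm 1 can be run with $O(nd\log(nW/\Delta)+n\log(n/\nu))$ bits. Let $\bar y=\frac1n\sum_iy_i$. If $|\bar y|\le W$, it returns a vector within $\Delta$ of $\bar y$. On every input, it returns a vector farther than $\Delta$ from $\bar y$ with probability at most $\nu$.*

*Proof.* Let $\mathcal U$ be the set of integer vectors of norm at most $4n\sqrt d\,W/\Delta$. Comparing volumes gives $|\mathcal U|\le(CnW/\Delta)^d$ for an absolute constant $C$. Take a prime $Q_1\in(|\mathcal U|,2|\mathcal U|]$. A nonzero element of $\mathcal U$ is nonzero modulo $Q_1$, so a uniform $w$ annihilates it with probability $1/Q_1$. A suitable $w$ exists by the union bound, and the bit count follows.

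Let $z=\sum_iz_i$ after Step 1. Then $|\Delta z/(n\sqrt d)-\bar y|\le\Delta$. If $|\bar y|\le W$, then $z\in\mathcal Z$ and $\hat z=z$. The integer sum in Step 3 then lies in $(-n,0]$. If $\hat z\ne z$, then $Q_2\langle\omega,z-\hat z\rangle$ is uniform modulo $Q_2$. A vector is returned only if this number is within $n$ of a multiple of $Q_2$, which has probability at most $2n/Q_2\le\nu$. ∎

**Lemma 2.** *Algorithm 2 uses $O(\eta^{-2}n\log(n/\eta))$ bits. With probability at least $0.98$, it accepts if $|s|\le(1-\eta)r'$ and rejects if $|s|>r'$.*

*Proof.* The variable $|\Gamma s|^2$ has mean $|s|^2$ and variance $2|s|^4/d$. By Chebyshev's inequality, $\big||\Gamma s|-|s|\big|\le\eta|s|/4$ with probability at least $0.99$. The two cases then give $|\Gamma s|\le(1-3\eta/4)r'$ and $|\Gamma s|>(1-\eta/4)r'$. Apply Lemma 1. ∎

**Theorem 1.** *Under Assumptions 1–3, $\mathsf C(\rho)=O(n\log n)$ for $\rho>\kappa$, and $\mathsf C(\rho)=O(np\log n)$ for every $\rho>1$. The constants depend only on $\kappa$ and $\rho$.*

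*Proof.* By (1), $\operatorname{gap}(0)>\varepsilon$ implies $|s|>r$, and $\operatorname{gap}(0)\le\varepsilon/\rho$ implies $|s|\le r\sqrt{\kappa/\rho}$. For $\rho>\kappa$, stop when Algorithm 2 accepts with $r'=r$ and $\eta=1-\sqrt{\kappa/\rho}$.

For general $\rho$, use Algorithm 3, which sends $O(np\log n)$ bits. With probability at least $0.9$, all returned values are accurate. In that event, stopping implies $|\nabla F(x^{[K]})|\le\eta r$. Hence $\operatorname{gap}(0)\le\varepsilon/\rho+2\eta\varepsilon+\eta^2\varepsilon\le\varepsilon$, which proves soundness.

If $\operatorname{gap}(0)\le\varepsilon/\rho$, the minimizer satisfies $|x^*|\le r/\mu$. Induction on $k$ gives
$$|x^{[k]}-x^*|\le\big((1-1/\kappa)^kr+\Delta\big)/\mu ,$$
so $|\nabla F(x^{[k]})|\le2\kappa r$ and no gradient call overflows. Moreover, $|\nabla F(x^{[K]})|\le\eta r/2$ and $F(0)-F(x^{[K]})\in[-\eta^2\varepsilon,\varepsilon/\rho]$. The algorithm therefore stops. ∎

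## VI. Lower Bounds and the Threshold

### A. Hiding the Global Gradient

Let $m=\lfloor n/2\rfloor$ and $\ell=m\log(1+m/2)=\Theta(n\log n)$. Form two groups of $m$ nodes. Given $\delta>0$ and $\theta=(\theta_1,\theta_2)\in\mathbb R^q\times\mathbb R^q$, the nodes of the first group receive
$$a_i=\theta_1/m+\delta\xi_i,\qquad i=1,\dots,m.\tag{3}$$
Here $\xi$ has density proportional to $\exp\big(-\frac12\sum_i|\xi_i|^2-\frac12|\sum_i\xi_i|^2\big)$. The second group receives an independent copy with $\theta_2$ in place of $\theta_1$. A remaining node receives $a_i=0$.

Each coordinate of $\xi$ has covariance $I-\mathbf 1\mathbf 1^\top/(m+1)$ across the group. Thus the total $X=\sum_{i=1}^na_i$ is Gaussian, with mean $\theta_1+\theta_2$ and covariance $\frac{2m}{m+1}\delta^2I$.

**Lemma 3.** *Let a deterministic protocol send at most $B$ bits on the inputs (3). The law of its transcript factors as $P_\theta(\pi)=\varphi_\pi(\theta_1)\chi_\pi(\theta_2)$, and for every $\theta$,*
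$$J(\theta):=\sum_\pi\frac{|\nabla_\theta P_\theta(\pi)|^2}{P_\theta(\pi)}\le\frac{12B}{\delta^2\ell}.\tag{4}$$
*The sum runs over the transcripts of positive probability, a set that does not depend on $\theta$.*

*Proof.* See Appendix A. ∎

**Proposition 1.** *Under Assumptions 1–3, $\mathsf C(\rho)\ge10^{-5}\ell/\rho$ for every $\rho>1$.*

*Proof.* Take $q=\delta=1$ and $f_i(x)=\frac\mu2|x|^2-\frac{nr}{10\sqrt\rho}a_ix_1$. Then $|s|=r|X|/(10\sqrt\rho)$ and $\operatorname{gap}(x)=|\mu x-s|^2/(2\mu)$. With probability at least $0.98$, $|X-\theta_1-\theta_2|\le10$.

Let $E$ be the event that the protocol stops with $|\mu\hat x|\le2r$. At $\theta=0$, completeness and soundness give $\Pr(E)\ge0.98\cdot0.8$. At $\theta=(50\sqrt\rho,0)$, we have $|s|\ge4r$ with probability at least $0.98$, so soundness gives $\Pr(E)\le0.12$.

For each random string, Cauchy–Schwarz gives $|\nabla_\theta P_\theta(E)|\le\sqrt{J(\theta)}$. Averaging and using (4), we obtain $0.66\le50\sqrt{12\rho B/\ell}$. ∎

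### B. A Cost with Many Flat Directions

We now construct a cost that is steep in almost every direction and flat in exponentially many. Let
$$q=p-1,\qquad q^{-1/8}\le\gamma\le0.1,\qquad\beta=\gamma^4/20,\qquad M=\lceil e^{\beta q}\rceil.$$
Note that $\beta q\ge\sqrt q/20$. In this section, $o(1)$ refers to $q\to\infty$ and is uniform in $n$, $\gamma$ and the protocol.

**Lemma 4.** *For large $q$, there are $t_1,\dots,t_M\in\mathbb S_q$ such that $\langle t_j,t_k\rangle\le\gamma^2q/2$ for $j\ne k$ and, with $T$ uniform on $\mathbb S_q$,*
$$\Big|\frac1M\sum_je^{\mathrm i\langle\omega,t_j\rangle}-\mathbb Ee^{\mathrm i\langle\omega,T\rangle}\Big|\le2M^{-1/3}\quad\text{whenever }|\omega|\le q.\tag{5}$$

*Proof.* Choose the points independently and uniformly. The first property fails with probability at most $M^2e^{-\gamma^4q/8}=o(1)$.

For fixed $\omega$, Hoeffding's inequality shows that the left side of (5) exceeds $M^{-1/3}$ with probability at most $4\exp(-M^{1/3}/4)$. The left side is $2\sqrt q$-Lipschitz in $\omega$. The ball $|\omega|\le q$ has a net of mesh $1/(M\sqrt q)$ and size $e^{O(q^2)}$. Since $M^{1/3}\ge e^{\sqrt q/60}$, a union bound completes the proof. ∎

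Let $\mathcal K\subset\mathbb R\times\mathbb R^q$ be the cone generated by the vectors $(\gamma,t_j/\sqrt q)$. The small first coordinate prevents these vectors from generating a linear space. With $c=r/\sqrt{1-10\gamma^2}$, define
$$h(x)=\frac\mu2|x|^2+\frac{L-\mu}2\operatorname{dist}(x,\mathcal K)^2,\qquad f_i(x)=h(x)-nc\,\big\langle(0,a_i/\sqrt q),x\big\rangle.\tag{6}$$
These costs satisfy Assumption 2, and $F=h-\langle s,\cdot\rangle$ with $s=c\,(0,X/\sqrt q)$.

We have $h(x)=\frac\mu2|P_{\mathcal K}x|^2+\frac L2|P_{\mathcal K^\circ}x|^2$ and $\langle s,x\rangle\le\langle P_{\mathcal K}s,P_{\mathcal K}x\rangle+\langle P_{\mathcal K^\circ}s,P_{\mathcal K^\circ}x\rangle$. It follows that $x^*=P_{\mathcal K}s/\mu+P_{\mathcal K^\circ}s/L$ and
$$\operatorname{gap}(0)=-\min F=\frac{|P_{\mathcal K}s|^2}{2\mu}+\frac{|P_{\mathcal K^\circ}s|^2}{2L}.\tag{7}$$

Call $T\in\mathbb S_q$ *generic* if $\langle T,t_j\rangle\le\gamma^2q$ for all $j$. A uniform $T$ is generic with probability at least $1-Me^{-\gamma^4q/2}=1-o(1)$. For $x\in\mathbb R^p$, define the set of aligned indices
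$$\mathcal A(x)=\{j:\langle x,(0,t_j/\sqrt q)\rangle>\gamma|x|\}.$$

**Lemma 5.** *For every $x$, $|\mathcal A(x)|\le2/\gamma^2$. Suppose that $T\in\mathbb S_q$ and $|X-\lambda T|\le2\gamma^2\sqrt q$.*

*(a) If $T$ is generic and $0\le\lambda\le1$, then $\displaystyle\operatorname{gap}(0)\le\frac\varepsilon\kappa\cdot\frac{\lambda^2+9\kappa\gamma^2}{1-10\gamma^2}$.*

*(b) If $T=t_j$, $\lambda\ge1$ and $j\notin\mathcal A(x)$, then $\operatorname{gap}(x)>\varepsilon$.*

*Proof.* Let $k=|\mathcal A(x)|$. The sum of the $k$ aligned unit vectors has norm at least $k\gamma$ and squared norm at most $k+k^2\gamma^2/2$. Hence $k\le2/\gamma^2$.

(a) The vector $\lambda c(-\gamma,T/\sqrt q)$ lies in $\mathcal K^\circ$ and is within $(\gamma+2\gamma^2)c\le2\gamma c$ of $s$. Thus $|P_{\mathcal K}s|\le2\gamma c$. Also $|s|^2\le(\lambda+2\gamma^2)^2c^2\le(\lambda^2+5\gamma^2)c^2$. Substitute both bounds in (7).

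(b) Dividing $X$ and $x$ by $\lambda$ preserves the hypotheses with $\lambda=1$ and divides the gap by $\lambda^2$. So assume $\lambda=1$. The vector $c(\gamma,t_j/\sqrt q)\in\mathcal K$ is within $2\gamma c$ of $s$. By (7),
$$-\min F\ge\frac{|s|^2-4\gamma^2c^2}{2\mu},\qquad\text{while}\qquad F(x)\ge\frac{|\mu x-s|^2-|s|^2}{2\mu}.$$
Since $j\notin\mathcal A(x)$, the distance from $\mu x$ to $c(0,t_j/\sqrt q)$ is at least $c\sqrt{1-\gamma^2}$. Hence $|\mu x-s|\ge(1-3\gamma^2)c$, and
$$\operatorname{gap}(x)\ge\frac{c^2}{2\mu}\big((1-3\gamma^2)^2-4\gamma^2\big)>\frac{c^2}{2\mu}(1-10\gamma^2)=\varepsilon.\qquad∎$$

Next we show that a transcript carrying little information cannot separate the two cases. Let $\gamma^2/2\le\delta\le\gamma^2$ and $R^2\ge4/\beta$. For independent $T$, $Z_0\sim N(0,I)$ and $G\sim N(0,R^2I)$, set
$$Y=T+\delta Z_0,\qquad\theta=(Y/2+G,\;Y/2-G).\tag{8}$$
Under $\mathbb P_0$, $T$ is uniform on $\mathbb S_q$. Under $\mathbb P_1$, $T=t_j$ for a uniform index $j$.

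**Lemma 6.** *Let $\Pi$ take finitely many values and be drawn from $\theta$ with probabilities $\varphi_\pi(\theta_1)\chi_\pi(\theta_2)$, where both factors are nonnegative. Let $\Pi$ determine an output "continue" or "stop at $\hat x$". If $I_0$ denotes $I(\theta;\Pi)$ under $\mathbb P_0$, then*
$$\mathbb P_1\big(\text{stop},\ j\notin\mathcal A(\hat x)\big)\ge\mathbb P_0(\text{stop})-\frac{8(I_0+1)}{\beta q}-o(1),\tag{9}$$
*uniformly in $\delta$ and $R$.*

*Proof.* See Appendix B. ∎

### C. The Threshold

**Theorem 2.** *Under Assumptions 1–3, for all $n\ge2$, $p\ge1$ and $\varepsilon>0$,*
$$\mathsf C(\rho)=\begin{cases}\Theta(n\log n),&\rho>\kappa,\\ \Theta(np\log n),&1<\rho<\kappa,\end{cases}$$
*with constants that depend only on $\kappa$ and $\rho$.*

*Proof.* By Theorem 1 and Proposition 1, it remains to prove the lower bound for $\rho<\kappa$. Proposition 1 covers bounded $p$, so we may assume that $p$ exceeds a constant depending on $\kappa$ and $\rho$.

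Fix $\gamma\in(0,0.1]$ with $\rho(1+9\kappa\gamma^2)\le\kappa(1-10\gamma^2)$. Set $\delta=\gamma^2$ and $R^2=4/\beta$. Draw $\theta$ by (8), draw the $a_i$ by (3), and run a $B$-bit solution of P1 on the costs (6).

The vector $X-T$ is a centered Gaussian with covariance at most $3\gamma^4I$. Hence $|X-T|\le2\gamma^2\sqrt q$ with probability $1-o(1)$. Lemma 5 with $\lambda=1$, completeness and soundness give
$$\mathbb P_0(\text{stop})\ge0.9-o(1),\qquad\mathbb P_1\big(\text{stop},\ j\notin\mathcal A(\hat x)\big)\le0.1+o(1).\tag{10}$$

Now fix the random string. The vector $\theta$ is the image of $(T,Z_0,G/R)$ under a linear map of norm $\sqrt2R$. By (2) and Lemma 3,
$$I_0=\sum_\pi\operatorname{Ent}\big(P_\theta(\pi)\big)\le2R^2\sup_\theta J(\theta)\le\frac{24R^2B}{\delta^2\ell}.$$
Insert this bound in (9), average over the random string, and compare with (10). For large $q$ we obtain $24R^2B/(\delta^2\ell)\ge\beta q/12$. Therefore $B\ge10^{-6}\gamma^{12}q\ell=\Omega(np\log n)$. ∎

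## VII. Stopping at the Threshold

### A. Algorithm with a Curvature Probe

For $\rho=\kappa$, the norm test is inconclusive only when $|s|$ is close to $r$. The instances that matter then have almost extreme curvature along $s$. A point weakly correlated with $s$ suffices to tell the two extremes apart.

Rescale the variable and the costs so that $L=r=1$. Define
$$g_i(x)=\frac{f_i(x)-f_i(0)-\langle\nabla f_i(0),x\rangle-\frac\mu2|x|^2}{1-\mu}.$$
Let $\eta=p^{-1/3}$, and let $b=b(\kappa)$ be the constant chosen in Appendix C. Node $v_i$ computes locally the mean $\bar g_i$ of $g_i$ over the centered sphere of radius $\sqrt{\eta-b^2\eta^2}$.

> **Algorithm 4: Norm Test with Curvature Probe** (for large $p$)
>
> 1. Run Algorithm 2 with $(r',\eta)=(1,\eta)$. If it accepts, output "stop at $0$".
> 2. Run Algorithm 2 with $(1/(1-\eta),\eta)$. If it rejects, output "continue".
> 3. Let $P$ project onto a shared uniformly random subspace of dimension $d=\lceil b^2\eta p\rceil$. Estimate the $d$ coordinates of $Ps$ by Algorithm 1 with $(W,\Delta,\nu)=(2,p^{-2},0.01)$. Rescale the estimate to a vector $\hat y$ of norm $\sqrt\eta$.
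> 4. Set $v=\mathrm{Avg}(g_i(\hat y)-\bar g_i;1,p^{-2},0.01)$.
>
> **Output:** "stop at $0$" if $v\ge b^2\eta^2/4$. Otherwise, or after an overflow or a zero estimate in Steps 3–4, "continue".

### B. Communication Cost at the Threshold

**Theorem 3.** *Under Assumptions 1–3, $\mathsf C(\kappa)=\Omega(\sqrt p+n\log n)$ and $\mathsf C(\kappa)=O(np^{2/3}\log(np))$, with constants that depend only on $\kappa$.*

*Proof.* See Appendix C. ∎

Thus, for fixed $n$, the cost of P1 stays bounded as $p\to\infty$ if and only if $\rho>\kappa$.

## VIII. Application: Termination with $N$-Bit Messages

**Corollary 1.** *Let Assumptions 1–3 hold, and fix $1<\rho<\kappa$. Consider an optimization protocol that, on every instance, terminates with an output of gap above $\varepsilon$ with probability at most $0.1$. Suppose that whenever $\operatorname{gap}(x^{[0]})\le\varepsilon/\rho$, it terminates within $H$ messages of $N$ bits with probability at least $0.9$. Then $H=\Omega(np\log n/N)$.*

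*Proof.* Interrupt the protocol after $H$ messages and output "continue" if it has not terminated. This solves P1, so Theorem 2 applies. ∎

The corollary covers every choice of quantizer, zoom schedule and consensus subroutine. It counts all messages from the common starting point. It does not bound the additional cost of one test that reuses earlier messages.

**Remark 1 (Local votes).** Step 3c of Algorithms 3 and 4 in [1] allows termination only if every *local* gradient has norm at most $\varepsilon_{s_2}$. Take two sensors with costs $\frac12(x-1)^2$ and $\frac12(x-3)^2$. At every $x$, including the optimum, one local gradient has norm at least $1$. For $\varepsilon_{s_2}<1$ the nodes never stop. The termination asserted in the proof of [1, Theorem 3] therefore needs a further assumption on the local costs. By Proposition 1, no other stand-alone vote with a bounded number of bits per node has a slack that stays bounded as $n$ grows. Under Assumption 3, Algorithm 2 attains any fixed slack above $\kappa$ with $O(\log n)$ bits per tree edge.

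## IX. Conclusions and Future Directions

For fixed $\kappa$ and $\rho\ne\kappa$, we determined the communication needed for stopping up to constant factors. The cost is independent of the dimension exactly in the range covered by an approximate gradient-norm test.

At $\rho=\kappa$, the exponent of $p$ lies between $1/2$ and $2/3$, and its value remains open. We have also not optimized the dependence of the constants on $\kappa$ and $\rho$.

## Appendix A: Proof of Lemma 3

The factorization follows from the product structure of transcripts and the independence of the two groups.

Let $Z=\sum_i\xi_i$ in the first group. The score of (3) with respect to $\theta_1$ is $(1+1/m)Z/\delta$. Hence $\theta_1$ contributes $J_1/\delta^2$ to (4), where
$$J_1=(1+1/m)^2\,\mathbb E\big|\mathbb E[Z\mid\Pi]\big|^2.$$
By symmetry, it suffices to prove $J_1\le6B/\ell$. Conditioning also on the inputs of the second group can only increase $J_1$, so we fix those inputs. We regard $A_i(\pi)$ as a set of values of $\xi_i$. The argument shows that the nodes pay for $J_1$ at each of logarithmically many noise scales.

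*Step 1: One scale.* Fix $\tau\in(\frac1{m+2},\frac12)$ and let $k=\lfloor1/\tau\rfloor-1$. Then $1\le k\le m$, $\tau(k+1)\le1$ and $\tau k\ge1/3$.

Let $S$ be a set of $k$ nodes of the group. The $S\times S$ block of the precision matrix $I+\mathbf 1\mathbf 1^\top$ has norm $k+1$. Therefore the covariance of $\xi$ dominates $\tau$ times the coordinate projection onto $S$, and we can write
$$\xi_i=V_i+\sqrt\tau\,\zeta_i\quad(i\in S),\qquad\xi_i=V_i\quad(i\notin S).$$
Here the $\zeta_i$ are independent standard Gaussian vectors, independent of the Gaussian vector $V$.

Let $U_{i,\pi}(\tau,v)=\Pr(v+\sqrt\tau\zeta_i\in A_i(\pi))$. Given $(\Pi,V)$, the $\zeta_i$ remain independent, because $\Pi$ imposes a product constraint. Their conditional means are
$$\bar\zeta_i=\sqrt\tau\,\nabla_v\ln U_{i,\Pi}(\tau,V_i).$$
In particular, $\mathbb E\langle\bar\zeta_i,\bar\zeta_j\rangle=\mathbb E\langle\zeta_i,\zeta_j\rangle=0$ for $i\neq j$.

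Put $e_i(\tau)=\mathbb E|\bar\zeta_i|^2$. This depends only on the joint law of $(\xi,\zeta_i)$, which is the same for every $S\ni i$. Gaussian regression gives $\mathbb E[\zeta_i\mid\xi]=\sqrt\tau(\xi_i+Z)$. By Jensen's inequality and orthogonality,
$$\tau\,\mathbb E\Big|\mathbb E\Big[\sum_{i\in S}(\xi_i+Z)\,\Big|\,\Pi\Big]\Big|^2=\mathbb E\Big|\mathbb E\Big[\sum_{i\in S}\zeta_i\,\Big|\,\Pi\Big]\Big|^2\le\sum_{i\in S}e_i(\tau).$$
The average of $\sum_{i\in S}(\xi_i+Z)$ over all $S$ is $k(1+1/m)Z$. Averaging the inequality and using convexity gives $\tau k^2J_1\le\frac km\sum_ie_i(\tau)$. Hence
$$\sum_{i=1}^me_i(\tau)\ge mJ_1/3.\tag{11}$$

*Step 2: Adding the scales.* Fix $i$ and condition on the other inputs $\xi_{-i}$. Then $\xi_i$ is Gaussian with covariance $I/2$. The vector $V_i$ has the same mean and covariance $(\frac12-\tau)I$, and $\zeta_i$ is independent of $(V_i,\xi_{-i})$. Summing over the transcripts compatible with $\xi_{-i}$,
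$$H_i(\tau):=H(\Pi\mid V_i,\xi_{-i})=-\mathbb E\sum_\pi(U_{i,\pi}\ln U_{i,\pi})(\tau,V_i).$$
In the variable $\tau$, $U_{i,\pi}$ solves the heat equation, and the conditional density of $V_i$ solves the backward heat equation. Integration by parts gives
$$H_i'(\tau)=\frac12\,\mathbb E\sum_\pi\frac{|\nabla_vU_{i,\pi}|^2}{U_{i,\pi}}(\tau,V_i)=\frac{e_i(\tau)}{2\tau}.$$

Given $\xi_{-i}$, two different transcripts first differ at a bit sent by $v_i$. The bits of $v_i$ thus form a prefix code for $\Pi$. If $B_i$ is their expected number, then $0\le H_i(\tau)\le B_i\ln2$. Summing over $i$ and using (11),
$$B\ln2\ge\int_{1/(m+2)}^{1/2}\frac{mJ_1}{6\tau}\,d\tau=\frac{mJ_1}6\ln(1+m/2).$$
This is $J_1\le6B/\ell$. ∎

## Appendix B: Proof of Lemma 6

*Step 1: Product tests.* We claim that for complex measurable $f,g$ bounded by one,
$$\big|\mathbb E_1f(\theta_1)g(\theta_2)-\mathbb E_0f(\theta_1)g(\theta_2)\big|\le2e^{-\beta q/4}.\tag{12}$$
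Let $D$ be the density of $G$ and let $a=1/(8R^2)$. Then $D(w)=e^{a|y|^2}\sqrt{D(y/2+w)D(y/2-w)}$. Consequently,
$$\mathbb E[f(\theta_1)g(\theta_2)\mid Y=y]=e^{a|y|^2}\big((f\sqrt D)*(g\sqrt D)\big)(y)=e^{a|y|^2}\int e^{\mathrm i\langle\omega,y\rangle}k(\omega)\,d\omega,$$
where $\int|k|\le1$ by Plancherel's theorem and Cauchy–Schwarz.

Let $\alpha=1/(1-2a\delta^2)\in[1,4/3]$. Since $|T|^2=q$, a Gaussian integral gives
$$\mathbb E\big[e^{a|Y|^2+\mathrm i\langle\omega,Y\rangle}\mid T\big]=\alpha^{q/2}e^{a\alpha q}\;e^{-\alpha\delta^2|\omega|^2/2}\;e^{\mathrm i\alpha\langle\omega,T\rangle}.$$
As $\ln\alpha\le2a\alpha$, we have $\alpha^{q/2}e^{a\alpha q}\le e^{2a\alpha q}\le e^{\beta q/12}$. If $|\alpha\omega|\le q$, the two expectations of the last factor differ by at most $2e^{-\beta q/3}$, by (5). If $|\alpha\omega|>q$, then $e^{-\alpha\delta^2|\omega|^2/2}\le e^{-\delta^2q^2/3}\le e^{-\beta q/3}$. Integrating against $k$ proves (12).

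*Step 2: Truncation.* For each $\pi$ with $p_\pi=\mathbb P_0(\Pi=\pi)>0$, let $w_\pi=\varphi_\pi(\theta_1)\chi_\pi(\theta_2)/p_\pi$. Put $\Lambda=e^{\beta q/8}$ and
$$\psi(z)=\min\{z,\Lambda^2/z\}=\Lambda e^{-|\ln(z/\Lambda)|}=\Lambda\,\mathbb E\,(z/\Lambda)^{\mathrm it},$$
where $t$ is a standard Cauchy variable. At $z=0$ we set $\psi(0)=0^{\mathrm it}=0$.

The last formula writes $\psi(w_\pi)$ as $\Lambda$ times an average of product tests. By (12),
$$|\mathbb E_1\psi(w_\pi)-\mathbb E_0\psi(w_\pi)|\le2e^{-\beta q/8}.$$
Suppose that $\pi$ stops at $\hat x$. We have $\psi(z)\le\min\{z,\Lambda\}$, with $\psi(z)=z$ for $z\le\Lambda$. Using $|\mathcal A(\hat x)|\le2/\gamma^2$,
$$\begin{aligned}\mathbb P_1\big(\Pi=\pi,\ j\notin\mathcal A(\hat x)\big)&\ge p_\pi\Big(\mathbb E_1\psi(w_\pi)-\frac{2\Lambda}{\gamma^2M}\Big)\\&\ge\mathbb P_0(\Pi=\pi,\ w_\pi\le\Lambda)-p_\pi\Big(2e^{-\beta q/8}+\frac{2\Lambda}{\gamma^2M}\Big).\end{aligned}$$
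The last bracket is $o(1)$.

Finally, $\mathbb E_0\ln w_\Pi=I_0$. The negative part of $\ln w_\Pi$ has mean at most $1/e$, because $-z\ln z\le1/e$. Markov's inequality gives $\mathbb P_0(w_\Pi>\Lambda)\le8(I_0+1)/(\beta q)$. Summing over the stopping transcripts proves (9). ∎

## Appendix C: Proof of Theorem 3

Theorem 1 and Proposition 1 cover bounded $p$ and the term $n\log n$. We therefore let $p\to\infty$ with $\kappa$ fixed.

### A. Lower Bound

Use the costs (6) with $\gamma=q^{-1/8}$, so that $\beta q=\sqrt q/20$. Suppose that P1 with $\rho=\kappa$ has a solution with $B\le\beta q/100$ bits; otherwise there is nothing to prove. We use it to solve Gap-Hamming of length $k=\lfloor(20\kappa\gamma^2)^{-2}\rfloor=\Theta(\sqrt q)$.

The two parties pad $x,y$ with zeros to length $q$ and set $\sigma^2=q/(2k+4\sqrt k)$. They share a uniform orthogonal matrix $O$ and independent vectors $Z_0\sim N(0,I)$ and $G'\sim N(0,q^2I)$. They set
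$$a_1=\sigma Ox+\tfrac12\gamma^2Z_0+G',\qquad a_2=\sigma Oy+\tfrac12\gamma^2Z_0-G',$$
and $a_i=0$ for $i>2$. The first party simulates $v_1$, and the second simulates all other nodes. Then $X=\lambda T+\gamma^2Z_0$, where $T$ is uniform on $\mathbb S_q$ and $\lambda^2=|x+y|^2/(2k+4\sqrt k)$.

If $\langle x,y\rangle\le-2\sqrt k$, then $\lambda^2\le1-2/\sqrt k\le1-40\kappa\gamma^2$. By Lemma 5(a), $\operatorname{gap}(0)\le\varepsilon/\kappa$ with probability $1-o(1)$. The protocol stops with probability at least $0.9-o(1)$.

If $\langle x,y\rangle\ge2\sqrt k$, then $1\le\lambda\le\sqrt2$. Given $(O,Z_0)$, the vector $(a_1-a_2)/2$ is $G'$ shifted by a vector of norm at most $\sqrt q$. This shift changes its law by $O(q^{-1/2})$ in total variation. Hence $(a_1,a_2)$ is within $o(1)$ in total variation of $\lambda\theta$, where $\theta$ has the $\mathbb P_0$ law (8) with $\delta=\gamma^2/\lambda$ and $R=q/\lambda$.

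For each random string, apply Lemma 6 to the transcript on input $\lambda\theta$, using $I_0\le B$, and then average. Under $\mathbb P_1$ we have $X=\lambda t_j+\gamma^2Z_0$. By Lemma 5(b) and soundness, the left side of (9) is at most $0.1+o(1)$. The protocol therefore stops with probability at most $0.18+o(1)$.

The parties thus find the sign of $\langle x,y\rangle$ with probability above $2/3$, and $B=\Omega(k)=\Omega(\sqrt p)$.

### B. Upper Bound

Algorithm 4 uses $O(np^{2/3}\log(np))$ bits by Lemmas 1 and 2. With $L=r=1$, it must stop in the *near* case $\operatorname{gap}(0)\le1/2$ and continue in the *far* case $\operatorname{gap}(0)>1/(2\mu)$. By (1), these cases imply $|s|\le1$ and $|s|>1$, respectively.

Except with probability $0.04$, Steps 1 and 2 either decide correctly or pass on an instance with $1-\eta<|s|\le1/(1-\eta)$. Fix such an instance. Let $u=s/|s|$, $g=\frac1n\sum_ig_i$ and $\tilde g(x)=\frac12|x|^2-g(x)$. Both $g$ and $\tilde g$ are convex, $1$-smooth, nonnegative and zero at the origin.

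*Step 1: The curvature is extreme.* In the near case,
$$-\tfrac12\le F(u)-F(0)=\tfrac12-|s|-(1-\mu)\tilde g(u),$$
so $\tilde g(u)=O(\eta)$. In the far case, evaluating $F$ at $x^*$ gives
$$\tfrac\mu2|x^*-s/\mu|^2+(1-\mu)g(x^*)\le\frac{|s|^2-1}{2\mu}=O(\eta).$$
Smoothness and $|\nabla g|^2\le2g$ imply $g(x+x')\le2g(x)+|x'|^2$. Hence $g(u/\mu)=O(\eta)$, and convexity gives $g(u)=O(\eta)$.

Let $\phi=\tilde g$ in the near case and $\phi=g$ in the far case. Then $\phi(u)\le C_0\eta$ for a constant $C_0=C_0(\kappa)$. Set $b=8(C_0+1)$. For $|x|^2\le\eta$, convexity and $|\nabla\phi(x)|\le|x|$ give
$$\langle\nabla\phi(x),u\rangle\le\phi(u)-\phi(x)+\langle\nabla\phi(x),x\rangle\le b\eta/8.\tag{13}$$

*Step 2: The probe separates the cases.* The estimates below hold with probability $1-o(1)$. Write $y=\sqrt\eta\,Pu/|Pu|=z+tu$ with $z\perp u$. The variable $|Pu|^2$ has mean $d/p$ and variance at most $2d/p^2$. Therefore $t=\sqrt\eta\,|Pu|=(1+o(1))b\eta$.

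Integrate (13) along the segment from $z$ to $y$, and use $|y|^2-|z|^2=t^2$. This gives
$$g(y)-g(z)\ \begin{cases}\ge(3/8-o(1))\,b^2\eta^2&\text{in the near case},\\ \le(1/8+o(1))\,b^2\eta^2&\text{in the far case}.\end{cases}\tag{14}$$

*Step 3: The nodes measure (14).* The direction of $z$ is uniform in $u^\perp$, and
$$|z|=\sqrt{\eta-t^2}=\sqrt{\eta-b^2\eta^2}+o(\eta^{3/2}).$$
Take $z'$ uniform on the sphere of radius $\sqrt{\eta-b^2\eta^2}$, coupled so that its projection onto $u^\perp$ has the direction of $z$. Since $\mathbb E\langle z',u\rangle^2\le\eta/p=\eta^4$, we have $|z-z'|=o(\eta^{3/2})$.

On the ball of radius $\sqrt\eta$, the function $g$ is $\sqrt\eta$-Lipschitz. Hence $g(z)-g(z')=o(\eta^2)$. By (2), $\operatorname{Var}g(z')\le2\eta^2/p=2\eta^5$, so $g(z)=\frac1n\sum_i\bar g_i+o(\eta^2)$.

The averages in Steps 3 and 4 of Algorithm 4 lie within their ranges $W$, and $|\hat y-y|=O(p^{-2})$. Thus $v=g(y)-g(z)+o(\eta^2)$. By (14), the total error probability is at most $0.04+o(1)<0.1$. ∎
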